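# Adaptive Data Collection for Non-Convex Robust Learning: One Training Run Plus One Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed to train a non-convex model against the worst of $K$ data sources. The target is an *$\epsilon$-minimax stationary point*, where the gradients of the sources within $\epsilon$ of the worst have a convex combination of norm at most $\epsilon$. We assume Lipschitz sample losses with bounded spread, a bounded initial gap, and smooth expected losses. Our algorithm chooses sources adaptively, re-evaluates stored labels, and uses $\tilde O(\epsilon^{-4}+K\epsilon^{-2})$ labels in any dimension. The first term is the cost of stochastic gradient descent on one source. The second is the cost of measuring one fixed model on every source, and we show that no algorithm avoids it when $K\ge2$. Gradient methods that discard each label after one round need $\tilde\Theta(\epsilon^{-4}+K\epsilon^{-3})$ labels, and $\tilde\Theta(K\epsilon^{-4})$ if their allocation is also fixed in advance. Under the same assumptions, Moreau-envelope stationarity has label complexity $\tilde\Theta(K\epsilon^{-4})$ for every $K\ge2$.

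## 1. Introduction

A model deployed at many sites is often judged by its performance at the worst one. Consider a diagnostic network shared by several hundred hospitals, where every training image must be annotated by a specialist. Annotations are needed both to improve the network and to find the hospital where it currently fails. The second task looks expensive, because its answer keeps changing during training.

Zang et al. (2025) proposed to choose the next source adaptively and to base that choice on the labels already collected. They contrast this with oracle-based methods, which use each label once. Their analysis leaves open whether these two features save labels for non-convex models. Its regret bound assumes convexity and a generalization bound that depends on the complexity of the model. Without convexity it gives Pareto stationarity, which holds at a stationary point of any single source, even the easiest one.

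This paper gives a dimension-free guarantee for the worst source without convexity. Call it an *audit* to estimate the loss of one fixed model on all $K$ sources to accuracy $\epsilon$. An audit costs $\tilde O(K\epsilon^{-2})$ labels. In the setting of Section 2, a method that discards its labels pays for one training run and about $1/\epsilon$ audits. A method that keeps them needs only one training run and one audit, up to logarithmic factors.

### 1.1. Related Work

**Multi-Distribution Learning.** Adaptive sampling makes the dependence on $K$ additive for convex losses and for classes of bounded VC dimension (Haghtalab et al., 2022; Soma et al., 2022; Peng, 2024; Zhang et al., 2024). These results concern global optimality and require convexity or a capacity bound.

**Non-Convex Optimization.** For one source, $\epsilon^{-4}$ is the optimal number of fresh stochastic gradients (Ghadimi & Lan, 2013; Arjevani et al., 2023). General non-convex–concave methods reach Moreau stationarity with $\tilde O(\epsilon^{-6})$ oracle calls (Rafique et al., 2022), which is optimal for zero-respecting algorithms (Wu et al., 2026). Khan & Xu (2026) and Song & Xu (2026) study variance reduction for minimax problems. These works count oracle calls, whereas we count labels. We know of no earlier dimension-free non-convex guarantee in which $K$ multiplies only $\epsilon^{-2}$.

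Our optimizer combines three known devices: the online-to-non-convex conversion of Cutkosky et al. (2023), exponential weights over sources (Sagawa et al., 2020), and a recursive estimator like that of Cutkosky & Orabona (2019).

**Reusing Labels.** Differential privacy allows $T$ adaptive queries to be answered to accuracy $\alpha$ with $\tilde O(\sqrt T/\alpha^2)$ samples (Dwork et al., 2015; Bassily et al., 2016; Jung et al., 2020). This is too costly here, and we prove a bound of $\tilde O(\alpha^{-2}+\sqrt T/\alpha)$ as a tool. Our answers can be far from the sample means, so the lower bounds of Lyu & Talwar (2025) do not apply. We borrow mistake-driven private updates from Hardt & Rothblum (2010). Charging privacy only to tests that fire is the idea of the sparse vector technique and of Cohen & Lyu (2023).

### 1.2. Contributions

Under Assumptions 2.3 and 2.4 below, we prove the following.

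- Minimax stationarity is attainable with $\tilde O(\epsilon^{-4}+K\epsilon^{-2})$ labels. The second term is necessary for $K\ge2$, so the bound is optimal up to logarithms when $K\ge\epsilon^{-2}$. A Goldstein-type version holds without smoothness.
- Without stored labels, the complexity is $\tilde\Theta(\epsilon^{-4}+K\epsilon^{-3})$. If the allocation is also fixed, it is $\tilde\Theta(K\epsilon^{-4})$. Thus adaptivity and reuse each give a polynomial saving when $K$ is large.
- Moreau stationarity has label complexity $\tilde\Theta(K\epsilon^{-4})$ among all algorithms, for every $K\ge2$.

## 2. Problem Statement

**Notations.** Source $k\in\{1,\dots,K\}$ has an unknown distribution $\mathcal D_k$ on a space $\mathbb X$. A *label* is an independent annotated sample from a source chosen by the algorithm. For $\theta\in\mathbb R^d$, let $\mu_k(\theta)=\mathbb E_{X\sim\mathcal D_k}\ell(\theta,X)$. We write $\mathrm{clip}_r$ for projection onto $[-r,r]$, and $c,C$ for absolute constants. Tildes hide polylogarithmic factors, which never involve $d$. Accuracy and confidence parameters lie in $(0,1/2]$.

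**Optimization Objective.** The objective is $F(\theta)=\max_k\mu_k(\theta)$.

**Algorithm Framework.** A general algorithm may store its labels and process them arbitrarily. A *fresh-sample algorithm* chooses, in each round, one source and at most $Q$ points. It observes $\ell$ and $\nabla\ell$ at those points for one new label, and has no other access to the instance. Here $Q$ is any finite number independent of $d$. An algorithm has a *fixed allocation* if its number of labels from each source is set in advance. Our own algorithms use labels only through loss values and gradients.

**Performance Metric.** We strengthen Pareto stationarity by admitting only the nearly worst sources.

**Definition 2.1** (Minimax Stationarity). A point $\theta$ is *$(\delta,\epsilon)$-minimax stationary* if the convex hull of
$$\{\nabla\mu_k(\theta'):\ \|\theta'-\theta\|\le\delta,\ \ \mu_k(\theta')\ge F(\theta')-\epsilon\}$$
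contains a vector of norm at most $\epsilon$. When $\delta=0$ we call it *$\epsilon$-minimax stationary*. This is the approximate KKT condition for minimizing $F$.

**Definition 2.2** (Moreau Stationarity). Let $\bar F(\theta)=\min_y\{F(y)+\|y-\theta\|^2\}$. A point is *$\epsilon$-Moreau stationary* if $\|\nabla\bar F(\theta)\|\le\epsilon$.

**Assumption 2.3** (Lipschitz Loss with Bounded Spread). Each $\ell(\cdot,X)$ is differentiable and 1-Lipschitz. Moreover $|\ell(\theta,X)-\ell(\theta,X')|\le1$ for all $\theta,X,X'$, and $F(0)-\inf F\le1$.

The last two conditions hold for every loss with values in $[0,1]$. The first bounds each sample gradient, which is stronger than the variance bound in Zang et al. (2025).

**Assumption 2.4** (Smooth Expected Loss). Each $\nabla\mu_k$ is 1-Lipschitz.

Under both assumptions, a $(\delta,\epsilon)$-minimax stationary point is $(\epsilon+2\delta)$-minimax stationary.

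## 3. Algorithms and Main Results

The algorithm follows the loss of each source through a subroutine with this interface.

**Definition 3.1** (Evaluator). An *$(\alpha,\sigma,\beta)$-evaluator* for $\mathcal D$ receives queries $q_1,\dots,q_T:\mathbb X\to[-1,1]$. These may depend on its earlier answers and on independent randomness. It returns $a_t=\hat q_t+\xi_t$, where $\hat q_t\in[-2,2]$ is determined before $\xi_t$ is drawn, and:

1. With probability at least $1-\beta$, $|\hat q_t-\mathbb E_{\mathcal D}q_t|\le\alpha$ for all $t$.
2. Conditionally on everything that precedes it, $\xi_t$ satisfies $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2\sigma^2}$ for $|\lambda|\le\sigma^{-2}$.

Given $\delta,\epsilon,\beta$, let $\Lambda=C\ln(K/(\delta\epsilon\beta))$ with $C$ large, and set
$$\tau=\frac{\epsilon}{10\Lambda},\quad H=\lceil\tau^{-2}\rceil,\quad D=\frac\delta H,\quad T=H\Big\lceil\frac1{\delta\tau}\Big\rceil,\quad\sigma^2=\frac{\tau^2}D .$$
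Then $D\le\tau^2$ and $1/\tau\le TD\le2/\tau$. Divide the $T$ rounds into windows of length $H$.

---

**Algorithm 1** Adaptive Collection with Tracked Losses

**Require:** one $(\tau,\sigma,e^{-\Lambda})$-evaluator per source.

Set $\theta_1=0$. Let $v_{1,k}$ be the average of $\ell(0,X)$ over $\lceil\Lambda/\tau^2\rceil$ new labels from source $k$. For $t=1,\dots,T$:

1. If $t$ begins a window, reset $u_t=0$. Set $\theta_{t+1}=\theta_t+Du_t$.
2. SELECT: draw $k_t$ with probabilities $w_{t,k}\propto e^{v_{t,k}/\tau}$, and collect $X_t\sim\mathcal D_{k_t}$.
3. UPDATE: draw $\theta_t'$ uniformly from the segment $[\theta_t,\theta_{t+1}]$ and let $g_t=\nabla\ell(\theta_t',X_t)$. Let $u_{t+1}$ be the projection of $u_t-g_t/\sqrt H$ onto the unit ball.
4. TRACK: send each evaluator $k$ the query
$$q_{t,k}(X)=\frac13\left[\frac{\ell(\theta_{t+1},X)-\ell(\theta_t,X)}D+\mathrm{clip}_2\big(\ell(\theta_t,X)-v_{t,k}\big)\right],$$
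and use its answer to set $v_{t+1,k}=v_{t,k}+3Da_{t,k}$.

**Return** the first iterate of the window in which the average of $g_t$ has the smallest norm.

---

We use two evaluators.

**Fresh Evaluation.** For each query, draw a $\mathrm{Poisson}(\sigma^{-2})$ number of new labels and return $\sigma^2\sum_iq(X_i)$. Here $\hat q=\mathbb Eq$, and for $|\lambda|\le\sigma^{-2}$,
$$\ln\mathbb Ee^{\lambda\xi}=\sigma^{-2}\,\mathbb E\big[e^{\lambda\sigma^2q}-1-\lambda\sigma^2q\big]\le\lambda^2\sigma^2 .$$

**Stored Evaluation.** We allow a stored batch to be overfit, and correct it by reweighting its labels. A second batch signals when a correction is needed, a third batch protects the second, and so on. With constants $C\ll C'\ll C''$, set
$$R=\lceil C\ln(1/\alpha)\rceil,\quad\eta=\frac\alpha{5R},\quad\kappa=\frac1{24R},\quad L=C'\ln\frac T{\alpha\beta},\quad n=\Big\lceil C''\Big(\frac{L^3}{\eta^2}+\frac{\sqrt{TL}}\sigma\Big)\Big\rceil .$$
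In particular, $2^{R-1}>2/\eta^2$.

---

**Algorithm 2** Stored Evaluator

Draw batches $S_0,\dots,S_R$ of $n$ labels each, and let $P_l$ denote averaging over $S_l$. Initialize functions $h_0=\dots=h_R=0$ on $\mathbb X$. For the current query $q$, write
$$m_l=P_l\big[q\cdot(1-\mathrm{clip}_1h_l)\big].$$

1. For $l=R-1,\dots,0$ in this order, and for $s=\pm1$, run a *test of level $l$*. It *fires* with probability $(1+e^{-z})^{-1}$, where $z=L\big(s(m_l-m_{l+1})-3\eta\big)/\eta$.
2. As soon as a test fires, set $h_l\leftarrow h_l+\eta sq$ and $h_{l+1}\leftarrow h_{l+1}-\kappa\eta sq$, and restart step 1.
3. When step 1 ends without a firing, return $\hat q=m_0$ plus independent $N(0,\sigma^2)$ noise.

If the total number of firings exceeds $4/\eta^2$, stop testing and use $\hat q=0$ from then on.

---

Only the values of $h_l$ on $S_l$ need to be kept, and the number of loss evaluations is polynomial in the parameters.

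**Theorem 3.2** (Label Complexity). *Under Assumption 2.3, Algorithm 1 returns a $(\delta,\epsilon)$-minimax stationary point with probability at least $1-\beta$. The number of labels is*
$$\tilde O\big(\delta^{-1}\epsilon^{-3}+K\epsilon^{-2}\big)\ \text{ with stored evaluation},\qquad\tilde O\big(\delta^{-1}\epsilon^{-3}+K\epsilon^{-3}\big)\ \text{ with fresh evaluation}.$$
*If Assumption 2.4 also holds, an $\epsilon$-minimax stationary point costs $\tilde O(\epsilon^{-4}+K\epsilon^{-2})$ and $\tilde O(\epsilon^{-4}+K\epsilon^{-3})$ labels, respectively.*

For Moreau stationarity, the stored evaluator can be combined with greedy selection and ordinary gradient steps.

**Theorem 3.3** (Moreau Stationarity). *Under Assumptions 2.3 and 2.4, $\tilde O(K\epsilon^{-4})$ labels suffice to find an $\epsilon$-Moreau stationary point with probability at least $2/3$.*

In the two lower bounds, $\epsilon$ is below an absolute constant. The algorithm must succeed with probability $2/3$ on every instance, of every dimension, that satisfies Assumptions 2.3 and 2.4.

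**Proposition 3.4** (General Lower Bound). *For $K\ge2$, every algorithm needs $\Omega(K\epsilon^{-2})$ labels for $\epsilon$-minimax stationarity and $\Omega(K\epsilon^{-4})$ labels for $\epsilon$-Moreau stationarity.*

**Theorem 3.5** (Lower Bound Without Reuse). *Every fresh-sample algorithm needs $\Omega(\epsilon^{-4}+K\epsilon^{-3})$ labels for $\epsilon$-minimax stationarity. With a fixed allocation it needs $\Omega(K\epsilon^{-4})$.*

Both bounds in Theorem 3.5 are tight up to logarithms. With fresh evaluation, Algorithm 1 has $Q=2$ and uses $\tilde O(\epsilon^{-4})$ labels from any one source.

## 4. Proof of Main Results (Theorem 3.2)

**Generalization.** We first establish the guarantee of the stored evaluator.

**Proposition 4.1** (Stored Evaluator). *Algorithm 2 is an $(\alpha,\sigma,\beta)$-evaluator and uses $(\alpha^{-2}+\sqrt T/\sigma)\,\mathrm{polylog}(T/(\alpha\beta))$ labels.*

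Write $P$ for expectation under $\mathcal D$. Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'=\mathrm{clip}_1$. Put
$$G_j=(P_j-P)h_j-P_j\psi(h_j).$$
The next lemma limits the overfitting of a batch in terms of the firings that involve it. Its proof is in Appendix A.1.

**Lemma 4.2** (Overfitting). *With probability at least $1-\beta$, the following hold throughout the run.*

*(a) Every test that fires has $s(m_l-m_{l+1})\ge2\eta$. Every other test has $s(m_l-m_{l+1})\le4\eta$.*

*(b) After $i$ updates of $h_j$, we have $G_j\le\kappa\eta^2i/4+\mathbb 1\{j=0\}$.*

*(c) Every query posed before the first update of $h_R$ satisfies $|P_Rq-Pq|\le\eta$.*

*Proof of Proposition 4.1.* Only the accuracy of $\hat q$ needs proof. Work on the event of Lemma 4.2. Consider the run up to and including the first firing at level $R-1$, if there is one. Whenever the current scan has passed all levels $j\ge l$ without a firing, (a) and (c) give
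$$|m_l-Pq|\le4(R-l)\eta+\eta\le5R\eta. \tag{1}$$

For an update $h_j\leftarrow h_j+bq$, the 1-smoothness of $\psi$ gives
$$P_j\psi(h_j+bq)\le P_j\psi(h_j)+b(P_jq-m_j)+b^2/2.$$
Sum over the updates of $h_j$ so far. Since $h_j=\sum bq$,
$$\sum b\,(m_j-Pq)\le G_j+\tfrac12\sum b^2. \tag{2}$$

Let $M_j$ count the firings at level $j$ so far, with $M_{-1}=M_R=0$. Fix $l$, and put
$$U=\sum_{j\ge l}\kappa^{-j}M_j,\qquad V=\kappa^{1-l}M_{l-1}.$$
Multiply (2) by $\kappa^{-j}$ and sum over $j\ge l$. The terms are bounded as follows.

- A firing at level $j\ge l$ appears twice on the left, and the two occurrences of $Pq$ cancel. It contributes $\kappa^{-j}\eta s(m_j-m_{j+1})\ge2\eta^2\kappa^{-j}$.
- By (1), the firings at level $l-1$ together contribute at least $-5R\eta^2V$ on the left.
- The squared terms on the right total at most $\eta^2(U+V/2)$.
- The function $h_j$ has had $M_{j-1}+M_j$ updates. By (b), the terms $\kappa^{-j}G_j$ total at most $\eta^2(U/2+V/4)+\mathbb 1\{l=0\}$.

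Therefore $U/2\le6RV+\eta^{-2}\mathbb 1\{l=0\}$, which yields
$$M_0\le2/\eta^2,\qquad M_l\le12R\kappa M_{l-1}=M_{l-1}/2\quad(l\ge1).$$
It follows that $M_{R-1}<1$, so level $R-1$ never fires. The total number of firings is at most $4/\eta^2$, so testing never stops. Now (1) with $l=0$ gives $|\hat q-Pq|\le\alpha$ for every query. $\square$

**Source Selection.** We turn to Algorithm 1, with either evaluator. Below, "with high probability" means outside an event of probability $O(KTe^{-\Lambda})$. By the choice of $\Lambda$, these events have total probability at most $\beta$. Let
$$e_{t,k}=v_{t,k}-\mu_k(\theta_t),\qquad b_{t,k}=\hat q_{t,k}-\mathbb E_{\mathcal D_k}q_{t,k}.$$

**Lemma 4.3** (Loss Tracking). *With high probability, for all $t$ and $k$,*
$$|b_{t,k}|\le\tau,\qquad|e_{t,k}|\le4\Lambda\tau,\qquad\mu_{k_t}(\theta_t')\ge F(\theta_t')-\epsilon .$$

*Proof.* The first bound is Definition 3.1, and Hoeffding's inequality gives $|e_{1,k}|\le\tau$. While $|e_{t,k}|\le1$, the clip in $q_{t,k}$ is inactive, so
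$$e_{t+1,k}=(1-D)e_{t,k}+3D(b_{t,k}+\xi_{t,k}).$$
The sum $Z_{t,k}=\sum_{s\le t}D(1-D)^{t-s}\xi_{s,k}$ satisfies $\mathbb Ee^{\pm Z_{t,k}/\tau}\le e^{\sigma^2D/\tau^2}=e$. Hence all $|Z_{t,k}|\le\Lambda\tau$ with high probability. By induction on $t$,
$$|e_{t,k}|\le4\tau+3\Lambda\tau\le4\Lambda\tau\le1 .$$

The probability that $v_{t,k_t}<\max_kv_{t,k}-\Lambda\tau$ is at most $Ke^{-\Lambda}$. Outside this event, $F(\theta_t')-\mu_{k_t}(\theta_t')\le9\Lambda\tau+2D\le\epsilon$. $\square$

**Optimization.** Selecting a nearly worst source does not by itself ensure progress, since the iterates could cycle while always improving the selected source. The next lemma limits this effect. Let $\Delta_{t,k}=\mu_k(\theta_{t+1})-\mu_k(\theta_t)$.

**Lemma 4.4** (Total Decrease). *With high probability, $\sum_t\langle w_t,\Delta_t\rangle\ge-6\Lambda\tau TD$.*

*Proof.* Let $\Phi(v)=\tau\ln\sum_ke^{v_k/\tau}$, so that $w_t=\nabla\Phi(v_t)$. Write $v_{t+1}=v_t+x_t+3D\xi_t$, where $x_{t,k}=3D\hat q_{t,k}$. Since $\|x_t\|_\infty\le6D$ and $D\le\tau^2$,
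$$\Phi(v_t+x_t)-\Phi(v_t)\le\langle w_t,x_t\rangle+\frac{\|x_t\|_\infty^2}{2\tau}\le\langle w_t,x_t\rangle+18D\tau .$$
Adding $3D\xi_t$ multiplies the conditional expectation of $e^{\Phi/\tau}$ by at most $e^{9D^2\sigma^2/\tau^2}=e^{9D}$. Thus
$$\exp\Big(\tfrac1\tau\Big[\Phi(v_t)-\Phi(v_1)-\sum_{s<t}\big(\langle w_s,x_s\rangle+27D\tau\big)\Big]\Big)$$
is a supermartingale. By Markov's inequality, with high probability,
$$\sum_t\langle w_t,x_t\rangle\ge\Phi(v_{T+1})-\Phi(v_1)-\Lambda\tau-27TD\tau\ge-2-27TD\tau .$$
The last step uses $\Phi(v_{T+1})\ge\inf F-4\Lambda\tau$ and $\Phi(v_1)\le F(0)+\tau+\tau\ln K$.

Finally, $x_t-\Delta_t=D(3b_t-e_t)$ has entries of size at most $5\Lambda\tau D$. The claim follows from $TD\tau\ge1$ and $\Lambda\ge29$. $\square$

**Proof of Theorem 3.2.** Integrating along $[\theta_t,\theta_{t+1}]$ shows that $\langle g_t,u_t\rangle$ has conditional mean $\langle w_t,\Delta_t\rangle/D$. Lemma 4.4 and Azuma's inequality give, with high probability,
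$$\frac1T\sum_t\langle g_t,u_t\rangle\ge-7\Lambda\tau .$$

Within a window, online gradient descent has regret at most $\sqrt H$ against the unit ball. If $\bar g$ is the average gradient of that window, this gives
$$\frac1H\sum_{t\in\text{window}}\langle g_t,u_t\rangle\le-\|\bar g\|+\tau .$$
So the returned window has $\|\bar g\|\le8\Lambda\tau$.

A Euclidean martingale with $H$ increments of norm at most 2 exceeds norm $x$ with probability at most $2e^{-x^2/(8H)}$ (Pinelis, 1994). With high probability, $\bar g$ is therefore within $\Lambda\tau$ of $H^{-1}\sum_t\nabla\mu_{k_t}(\theta_t')$ in every window. For the returned window, this average has norm at most $9\Lambda\tau\le\epsilon$. Its points $\theta_t'$ lie within $HD=\delta$ of the output, and its sources are nearly worst by Lemma 4.3. This verifies Definition 2.1.

The gradient steps use $T=\tilde O(\delta^{-1}\epsilon^{-3})$ labels, and initialization uses $\tilde O(K\epsilon^{-2})$. Note that $T/\sigma^2\le2\tau^{-3}$. By Proposition 4.1, each stored evaluator uses $\tilde O(\tau^{-2}+\tau^{-3/2})=\tilde O(\epsilon^{-2})$ labels. The fresh evaluators together use a Poisson number of labels with mean at most $2K\tau^{-3}$. We abort if this number exceeds $4K\tau^{-3}$, which has probability at most $e^{-\Lambda}$.

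Under Assumption 2.4, run the algorithm with both $\delta$ and $\epsilon$ replaced by $\epsilon/3$. $\square$

## 5. Conclusions and Future Work

For Lipschitz losses with bounded spread, the worst source can be followed through a whole non-convex training run for roughly the label cost of evaluating one model. Fresh-sample methods cannot do this, which supports the dataset-based approach of Zang et al. (2025).

We have not shown that the $\epsilon^{-4}$ term is necessary for algorithms that store labels. Our upper bounds also leave out heavy-tailed gradients, and they save labels at the price of evaluating the stored data in every round. A further question is whether $\tilde O(\epsilon^{-3}+K\epsilon^{-2})$ labels suffice when every sample loss is smooth.

## A. Proofs

### A.1. Proof of Lemma 4.2

A randomized map is *$(\nu,\rho)$-private* if $\Pr_S[E]\le e^\nu\Pr_{S'}[E]+\rho$ for every event $E$ and all datasets $S,S'$ that differ in one label. We need a multiplicative form of the monitor argument (Bassily et al., 2016; see also Feldman & Steinke, 2017).

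**Lemma A.1** (Transfer). *Let $f:\mathbb X\to[-1,1]$ be a $(\nu,\rho)$-private function of $S\sim\mathcal D^n$, with $\nu\le1/4$. For an integer $N\ge1$, put $\zeta=N\rho+2\ln(N+1)/(\nu n)$. With probability at least $1-2/N$,*
$$(P_S-P)f\le3\nu P_S|f|+6\zeta .$$

*Proof.* First let $g$ be such a private function with values in $[0,1]$. Let $Y$ be either $e^{-2\nu}P_Sg-Pg$ or $e^{-2\nu}Pg-P_Sg$. Take $N$ independent copies $(S^i,g^i,Y_i)$, and add $g^0=0$ and $Y_0=0$. Choose $I\in\{0,\dots,N\}$ with probability proportional to $e^{\nu nY_i/2}$. By composition with the exponential mechanism, $(I,g^I)$ is $(2\nu,\rho)$-private in the combined data.

Fix a position in $S^i$ and let $X$ be the label there. Replacing $X$ by an independent copy shows that each of
$$\mathbb E[\mathbb 1\{I=i\}g^I(X)]\quad\text{and}\quad\mathbb E[\mathbb 1\{I=i\}Pg^I]$$
is at most $e^{2\nu}$ times the other, plus $\rho$. Averaging over positions and summing over $i$ gives $\mathbb EY_I\le N\rho$.

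The exponential weights also give $\mathbb EY_I\ge\mathbb E\max_iY_i-2\ln(N+1)/(\nu n)$. So the nonnegative variable $\max_iY_i$ has mean at most $\zeta$, and exceeds $2\zeta$ with probability at most $1/2$. By independence, $\Pr[Y>2\zeta]\le1/N$.

Apply the first choice of $Y$ to $f_+$ and the second to $f_-$. The claim follows from $e^{2\nu}-1\le3\nu$ and $2(1+e^{2\nu})\le6$. $\square$

There are at most $5/\eta^2$ firings in any run. Put $\nu_{j,i}=\eta\sqrt{\kappa i}/8$ for $j\ge1$, and $\nu_{0,i}=1/4$.

**Lemma A.2** (Privacy). *Let $1\le i\le5/\eta^2$. Stop the transcript of queries, test outcomes and answers at the $i$-th update of $h_j$, if that update occurs. The result is $(\nu_{j,i},2e^{-L})$-private in $S_j$.*

*Proof.* Fix the other batches and the external randomness. The queries and the functions $h_l$ are then determined by the preceding transcript. Changing one label of $S_j$ changes $m_j$ by at most $4/n$. This affects only the tests of levels $j-1$ and $j$, and the answers when $j=0$.

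In an affected test, $z$ changes to $z-x$ with $|x|\le\nu_*:=4L/(n\eta)$. Let $B\in\{0,1\}$ be the outcome, $p=\mathbb EB$, and $A(z)=\ln(1+e^z)$. The log-likelihood ratio is
$$W=Bx+A(z-x)-A(z).$$
For $y\le1$ we have $A(z+y)-A(z)\le p(e^y-1)\le p(y+y^2)$. Put $r=1/(8\nu_*\sqrt i)$, which is at least 1 by the choice of $n$. Put $b=4r^2\nu_*^2$, so that $b\le r\nu_*/2$. Then
$$\ln\mathbb Ee^{rW-bB}=A(z+rx-b)-A(z)+r[A(z-x)-A(z)]\le p\big[-b+(rx-b)^2+rx^2\big]\le0 .$$
At most $i$ affected tests fire before the stop. By the supermartingale inequality, except with probability $e^{-L}$,
$$\sum W\le\frac{bi+L}r\le9L\nu_*\sqrt i\le\frac{\eta\sqrt{\kappa i}}8\le\frac18 .$$

For $j=0$, let $v=16T/(n\sigma)^2$. Except with probability $e^{-L}$, the Gaussian answers add at most $v/2+\sqrt{2vL}\le1/8$ to the log-likelihood ratio. These tail bounds hold for every ordered pair of neighboring datasets, which implies the stated privacy. $\square$

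We now prove Lemma 4.2. There are at most $2R(T+5/\eta^2)$ tests, and each violates (a) with probability at most $e^{-L}$.

For (b) and (c), use Lemma A.1 with $N=\lceil e^{L/2}\rceil$, $\rho=2e^{-L}$ and $\nu=\nu_{j,i}$. The choices of $L$ and $n$ ensure $6\zeta\le\kappa\eta/8$.

For (b), take $f=h_j/(\eta i)$ just after the $i$-th update, and $f=0$ if that update never occurs. Since $3\nu|x|-\psi(x)\le9\nu^2/2$ whenever $3\nu\le1$,
$$G_j\le\tfrac92\nu_{j,i}^2+\kappa\eta^2i/8\le\kappa\eta^2i/4+\mathbb 1\{j=0\}.$$

For (c), use $j=R$ and $i=1$. Take $f=\pm q_t$ if $q_t$ is posed before the stop, and $f=0$ otherwise. The error is at most $3\nu_{R,1}+\kappa\eta/8\le\eta$.

A union bound gives total failure probability $O(R(T+\eta^{-2})e^{-L/2})\le\beta$. $\square$

### A.2. Proof of Theorem 3.3

Let $T=\lceil(48/\epsilon^2)^2\rceil$. Give each source a stored evaluator with $\alpha=\sigma=\epsilon^2/(C\ln(K/\epsilon))$ and $\beta=\epsilon^2/(400K)$. By Proposition 4.1, these use $\tilde O(K\epsilon^{-4})$ labels in total. Store one more label $X_0$.

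Start at $\theta_1=0$. In round $t$, send $\ell(\theta_t,\cdot)-\ell(\theta_t,X_0)$ to every evaluator, and let $k_t$ be the source with the largest answer. Set $\theta_{t+1}=\theta_t-g_t/\sqrt T$, where $g_t$ is the gradient at $\theta_t$ on a new label from $k_t$. Return a uniformly random iterate.

Except with probability $\epsilon^2/200$, all answers are accurate to $\epsilon^2/200$. The gap $\gamma_t=F(\theta_t)-\mu_{k_t}(\theta_t)$ never exceeds 1, so $\mathbb E\gamma_t\le\epsilon^2/48$.

The rest follows Davis & Drusvyatskiy (2019). Let $y_t$ attain the minimum in $\bar F(\theta_t)$, so that $\nabla\bar F(\theta_t)=2(\theta_t-y_t)$. By smoothness and the definition of $y_t$,
$$\langle\nabla\mu_{k_t}(\theta_t),y_t-\theta_t\rangle\le F(y_t)-F(\theta_t)+\gamma_t+\tfrac12\|y_t-\theta_t\|^2\le\gamma_t-\tfrac12\|y_t-\theta_t\|^2 .$$
Also $\bar F(\theta_{t+1})\le\bar F(\theta_t)+2\langle g_t,y_t-\theta_t\rangle/\sqrt T+1/T$. Taking expectations and summing,
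$$\frac1T\sum_t\mathbb E\|\nabla\bar F(\theta_t)\|^2\le\frac8{\sqrt T}+\frac8T\sum_t\mathbb E\gamma_t\le\frac{\epsilon^2}3 .$$
Markov's inequality completes the proof. $\square$

### A.3. Proof of Proposition 3.4

Let $A=4\epsilon$ and $\phi(x)=\sqrt{1+x^2}$. Take $r=1$ for minimax stationarity and $r=A$ for Moreau stationarity. For $\theta\in\mathbb R$ and $X=(s,b)\in\{0,1\}\times\{\pm1/4\}$, let
$$\ell(\theta,X)=Ar\,\phi(\theta/r-s)+b .$$
Source 1 has $s=0$ and $\mathbb Eb=0$. In the null instance, every other source has $s=1$ and $\mathbb Eb=-2Ar$. Alternative $k\ge2$ changes $\mathbb Eb$ to $2Ar$ for source $k$ alone. All these instances satisfy both assumptions.

One source exceeds all others by at least $Ar$ everywhere. It is source 1 under the null and source $k$ under alternative $k$. In either case of the proposition, stationarity therefore implies $|F'(\theta)|\le3\epsilon/2$. This forces $|\theta/r|<1/2$ under the null and $|\theta/r-1|<1/2$ under each alternative.

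The output thus distinguishes the null from every alternative with total variation at least $1/3$. Let $N_k$ count the labels from source $k$. The KL divergence between the two transcripts is at most $C(Ar)^2\,\mathbb E_{\rm null}N_k$. Pinsker's inequality gives $\mathbb E_{\rm null}N_k\ge c/(Ar)^2$, and summing over $k\ge2$ proves both claims. $\square$

### A.4. Proof of Theorem 3.5

We use a chain in the manner of Carmon et al. (2020), with noise placed at its frontier as in Arjevani et al. (2023). At each link, one hidden source carries the next direction and all other sources carry decoys.

**Construction.** Fix $J\ge16$, $\gamma\le10^{-2}$ and a block dimension $p$. Draw indices $k_j\in\{1,\dots,K\}$ and vectors $u_{j,k}\in\{\pm p^{-1/2}\}^p$ uniformly and independently, and put $u_j=u_{j,k_j}$. For $\theta=(x_1,\dots,x_J)\in(\mathbb R^p)^J$, define
$$y_j=\frac{x_j}{\sqrt{1+\|x_j\|^2/16}},\qquad a_0=1,\qquad a_j=\langle y_j,u_j\rangle .$$
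Note that $\|y_j\|<4$. Let $\chi$ be a $C^\infty$ function that equals 0 on $(-\infty,1/2]$, equals 1 on $[1,\infty)$, and increases strictly in between. Set
$$f_0=8\sum_j\sqrt{1+\|x_j\|^2/16},\qquad f=f_0-\sum_j\chi(a_{j-1})(4+a_j),$$
$$\Gamma_j=\chi(a_{j-1})\Big[1-\chi\Big(\sum_{i\ge j}\chi(2a_i)^2\Big)\Big].$$

A label from source $k$ is $(b_j,z_j)_{j\le J}$, with all coordinates independent. The scalar $b_j\in\{\pm1/\gamma\}$ has mean $-8\cdot\mathbb 1\{k\ne k_j\}$. The vector $z_j\in\{\pm1/(\gamma\sqrt p)\}^p$ has mean $u_{j,k}$. The loss is
$$\ell_0=f+\sum_j\Gamma_j\big(b_j+a_j-\langle y_j,z_j\rangle\big).$$

**Regularity.** If $\Gamma_{j'}\ne0$, then $a_{j'-1}>1/2$, which makes $\Gamma_j=0$ for all $j<j'$. So at most one $\Gamma_j$ is nonzero at any point, and the others vanish there together with their derivatives. The inner sum $\Sigma$ in $\Gamma_j$ satisfies $\|\nabla\Sigma\|\le C\sqrt\Sigma$ and $\|\nabla^2\Sigma\|\le C$, and it matters only where $\Sigma\le1$. Hence there is an absolute $C_1\ge1$ such that:

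- $f$ and all $\mu_k$ have $C_1$-Lipschitz gradients.
- $\ell_0$ and $f_0$ are $C_1(\sqrt J+1/\gamma)$-Lipschitz.
- $|\ell_0-f|\le C_1/\gamma$ and $f_0-8J\le f\le f_0$.

Moreover,
$$\mu_k=f+\sum_j\Gamma_j\mathbb 1\{k\ne k_j\}\big(\langle y_j,u_j-u_{j,k}\rangle-8\big)\le f,$$
and at each point equality holds for some $k$. Thus $F=f$.

**Stationary points lie at the end of the chain.** Suppose that some $a_j<1$, and take the first such $j$. Dropping the index,
$$\nabla_{x_j}f=y/2-\omega s\,(u-ay/16),\qquad s=\sqrt{1-\|y\|^2/16},$$
where $\omega\ge1$, and $\omega=1$ if $a\le1/2$. Let $y_\perp$ be the part of $y$ orthogonal to $u$. The part of the gradient orthogonal to $u$ has norm at least $\|y_\perp\|/4$. Its component along $u$ is $a/2-\omega s(1-a^2/16)$. This is at most $-1/2$ if $a\le-1$, and at most $-1/4$ if $|a|\le1$ and $\|y_\perp\|\le1$. In every case $\|\nabla f\|\ge1/4$.

The function $f-\mu_k$ is nonnegative and $2C_1$-smooth, so $\|\nabla f-\nabla\mu_k\|^2\le4C_1(f-\mu_k)$. Put $c_0=1/(256C_1)$. Every source within $c_0$ of the worst has a gradient within $1/8$ of $\nabla f$. Consequently, every $c_0$-minimax stationary point has $a_J\ge1$.

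**Stages.** Suppose that $a_i<1/4$ for all $i\ge j$. Near such a point, $\Gamma_j=\chi(a_{j-1})$, the two terms containing $a_j$ cancel, and the later chain terms vanish. The value and gradient of $\ell_0$ are then given by a formula that involves only $(u_i)_{i<j}$ and $(b_i,z_i)_{i\le j}$.

Let $m=\lfloor10^{-4}\gamma^{-2}\rfloor$. Simulate the algorithm in stages $j=1,\dots,J$, answering its queries in stage $j$ by this formula. Stage $j$ ends when $m$ labels have been drawn from $k_j$ within that stage. Suppose that the algorithm uses $N$ labels, and treat its output as one more query.

*No query gets ahead of its stage.* A query made in a stage $j\le i$ depends on $u_i$ only through the first $m$ vectors $z_i$ from source $k_i$ in stage $i$. We regard these vectors as drawn in advance. Given them, the coordinates of $u_i$ are independent. Let $\bar u$ be their conditional mean.

Each coordinate of $\sqrt p\,\bar u$ equals $\tanh\big(\frac S2\ln\frac{1+\gamma}{1-\gamma}\big)$, where $S$ is the sum of the $m$ observed signs and $\mathbb ES^2\le2m$. Hence $\mathbb E\|\bar u\|^2\le5m\gamma^2\le5\cdot10^{-4}$. By Hoeffding's inequality, except with probability $2e^{-cp}$, we have $\|\bar u\|\le1/32$ and $\langle y_i,u_i-\bar u\rangle<1/8$. Together these give $a_i<1/4$.

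Take $p=\lceil C\ln(J(NQ+1))\rceil$. With probability at least $0.9$, this bound holds for all queries and all relevant $i$. The simulation then agrees with the real run until stage $J$ ends.

*Stages are long.* Condition on everything before stage $j$. Compare with a null experiment in which every source has $\mathbb Eb_j=-8$ and the stage never ends. In that experiment, at most $K/8$ sources are sampled $m$ times during the first $Km/8$ rounds.

For a given source $k$, this event depends on its values $b_j$ only through the first $m$ of them. Setting $k_j=k$ changes their law by at most $\sqrt{32m\gamma^2}\le1/4$ in total variation, and changes no other relevant law. Averaging over $k_j$, the stage lasts more than $Km/8$ rounds with conditional probability at least $1/2$.

Now let $N\le JKm/32$. Completing all stages requires fewer than $J/4$ of them to be long, which has probability at most $e^{-J/8}$. So the output has $a_J<1/4$ with probability at least $0.9-e^{-2}>1/2$. Therefore $\Omega(JK/\gamma^2)$ labels are necessary.

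**Scaling.** Let $\ell(\theta,X)=Ar\,\ell_0(\theta/r,X)$, where
$$A=\epsilon/c_0,\qquad\gamma=4C_1A,\qquad r\in\{1,\ C_1A\},\qquad J=\lfloor1/(32C_1Ar)\rfloor .$$
The regularity bounds give Assumptions 2.3 and 2.4.

With $r=1$, an $\epsilon$-minimax stationary point for $\ell$ is $c_0$-minimax stationary for $\ell_0$. Here $J=\Theta(1/\epsilon)$, so $\Omega(K\epsilon^{-3})$ labels are needed.

With $r=C_1A$, build the instance for one source and let all $K$ sources be copies of it. Stationarity then means $\|\nabla f\|\le c_0$. Here $J=\Theta(\epsilon^{-2})$, so $\Omega(\epsilon^{-4})$ labels are needed.

For a fixed allocation of $N$ labels, place this one-source instance on a source that receives at most $N/K$ of them. Give every other source the deterministic loss $Ar(f_0(\theta/r)-8J)-2\epsilon$. This loss reveals nothing, preserves both assumptions, and lies at least $2\epsilon$ below $F$ everywhere. Hence $N/K=\Omega(\epsilon^{-4})$. $\square$
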